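# The Statistical Power of Divergence Minimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Approximate divergence minimization is a common description of maximum entropy, maximum a posteriori estimation and many related methods. We determine how well this class of estimators can learn. Given $N$ candidate distributions and $m$ observations, the best choice of divergence, features and constraints has worst-case squared Hellinger risk of order $\big(\log N/(m\log(em/\log N))\big)^{2/3}$, for $(\log m)^3\le\log N\le m$. The usual $m^{-1/2}$ guarantee can therefore be improved. However, no strictly convex Csiszár or separable Bregman divergence, and no log-concave prior, attains the minimax rate $\log N/m$. Dropping the probability constraint and normalizing the solution afterwards restores that rate. These results assume no bound on likelihood ratios.

## 1 Introduction

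Many estimators can be written as the distribution closest to a reference among those that approximately match the observed moments. Altun and Smola [1] made this precise through the program

$$\underset{p}{\text{minimize}}\ D(p\|q)\quad\text{subject to}\quad \|\mathbf E_p[\psi]-\tilde\psi\|_{\mathcal B}\le\epsilon .\tag{1}$$

Here $D$ is a Csiszár or Bregman divergence, $\psi$ is a feature map into a Banach space $\mathcal B$, and $\tilde\psi$ is its empirical mean. They identified the dual of the Kullback-Leibler (KL) case with maximum a posteriori (MAP) estimation, and proposed a tolerance $\epsilon$ of order $m^{-1/2}$.

Their work leaves open how much of statistical inference (1) captures. Given a model, can one always choose $D$, $q$, $\psi$ and $\mathcal B$ so that (1) is about as accurate as the best estimator? We answer this for the basic case of a model with $N$ distributions, where the minimax squared Hellinger risk is of order $\log N/m$. Three exponents appear.

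- **Exponent $1/2$.** If the features are the sufficient statistics of the model, the rate $m^{-1/2}$ cannot be improved by any norm or log-concave prior. This holds already for sparse models with independent binary features (Theorem 9).
- **Exponent $2/3$.** If divergence, features and constraints may all be designed for the model, the worst-case rate is $(\log N/m)^{2/3}$ times a logarithmic factor, which we determine (Theorem 4).
- **Exponent $1$.** If (1) is solved over nonnegative measures and the solution is then divided by its mass, the minimax rate is attained (Theorem 4).

The lower bounds come from one property of (1): the estimate cannot move further than the data in every coordinate where the data move. An estimator that ignores small downward fluctuations of a count must therefore leave mass on a symbol whose count falls to zero.

The upper bounds come from a partial converse. Any rule that visits the symbols in order, and responds to the current count with slope between zero and one, is a limit of programs (1). This reduces the design of features to a sequential prediction problem.

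**Related work** The general guarantees for (1) are of order $m^{-1/2}$ [1, 13], also when the constraint is replaced by a convex potential [13]. Faster rates are known for particular exponential families under smoothness and boundedness conditions [3, 19]. Estimators of other types attain $\log N/m$ without such conditions [7, 22, 2]; see [11] for recent results with unbounded likelihood ratios. Lebanon and Lafferty [15] observed that boosting and maximum likelihood differ only in a normalization constraint. We show that the treatment of this constraint changes the attainable exponent.

Lower bounds against classes of penalties are known in Gaussian regression. They concern separable penalties [25], asymptotic constants [9, 20], and the bias caused by suppressing noise [4]. The last is the closest in spirit to our argument. Tolerances that depend on the sample, as in [6], fall outside the class studied here. To our knowledge, no lower bound over all features, norms and divergences was previously available for (1).

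## 2 Regularized Divergence Minimization

Let $\mathcal T$ be a finite set. A sample of size $m$ gives counts $x=(x_t)$ and the empirical distribution $b=x/m$. For nonnegative numbers and vectors put

$$\ell(u,v)=(\sqrt u-\sqrt v)^2,\qquad H^2(p,p')=\sum_t\ell(p_t,p'_t),\qquad |p|=\sum_tp_t .$$

The function $\ell$ is jointly convex, $\sqrt\ell$ is a metric, and $\ell(u,v)\le\min\{|u-v|,(u-v)^2/v\}$. We write $c,C$ for positive absolute constants.

**Problem 1 (Divergence minimizer).** *Let $h_t:[0,\infty)\to\mathbb R\cup\{\infty\}$ be convex, and strictly convex on its domain. Let $U$ be a convex function with values in $\mathbb R\cup\{\infty\}$. Find*

$$\hat p(b)=\operatorname*{argmin}_{p\ge0}\ \sum_t h_t(p_t)+U(b-p).\tag{2}$$

*The minimum must be finite and attained for every sample. The functions $h_t$ and $U$ may depend on $m$ and on the model, but not on the sample. The program may use additional symbols that are never observed.*

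Taking $h_t(y)=q_th(y/q_t)$ gives the strictly convex Csiszár divergences. Bregman divergences that are sums over $t$ are covered as well. The moment constraint in (1) and the probability constraint $|p|=1$ are convex constraints on $b-p$, so both can be placed in $U$.

**Example 2 (MAP estimation).** *Let $p_\phi\propto q\,e^{\langle\phi,\psi\rangle}$, and let $\hat\phi$ maximize $\langle b,\log p_\phi\rangle-f(\phi)$ for a convex $f$. Then $\tilde\psi-\mathbf E_{p_{\hat\phi}}[\psi]\in\partial f(\hat\phi)$. By the Fenchel-Young inequality, $p_{\hat\phi}$ minimizes $KL(p\|q)+f^*(\tilde\psi-\mathbf E_p[\psi])$ over probability vectors. So MAP estimation with any features and any log-concave prior is an instance of (2).*

We use finite domains, as in [13], because the question degenerates on a space without atoms. There, any density estimator $T$ is obtained from the constraint $b-p\in\operatorname{conv}\{b'-T(b')\}$, where $b'$ ranges over empirical measures of $m$ distinct points. Comparing atomic parts shows that $T(b)$ is the only feasible density.

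**Definition 3 (Risk of the framework).** *Let*

$$\mathcal R(N,m)=\sup_{\mathcal P}\ \inf_{\hat p}\ \max_{p\in\mathcal P}\ \mathbf E_pH^2(p,\hat p),$$

*where $\mathcal P$ ranges over families of at most $N$ distributions on a finite set, and $\hat p$ over divergence minimizers. Define $\bar{\mathcal R}(N,m)$ in the same way with $\hat p/|\hat p|$ in place of $\hat p$, for minimizers that never vanish.*

**Theorem 4 (Main result).** *For $m\ge C$ and $(\log m)^3\le\log N\le m$ we have, up to absolute constants,*

$$\mathcal R(N,m)\asymp\left(\frac{\log N}{m\,\log(em/\log N)}\right)^{2/3}\qquad\text{and}\qquad\bar{\mathcal R}(N,m)\asymp\frac{\log N}{m}.$$

*Both rates are attained by (1) with $\mathcal B=\ell_\infty$ and the Tsallis divergence given by $h(\xi)=1-\xi^\alpha$, for any $\alpha\in(0,1)$. The first is attained with the probability constraint imposed.*

The lower bound on $\bar{\mathcal R}$ is the classical one, valid for all estimators by Assouad's lemma [21]. The other three bounds are Corollary 7 and Theorem 15. We begin with the property behind our lower bounds. It needs no constraint qualification.

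**Lemma 5 (No overshoot).** *Let $p,p'$ solve (2) for two vectors $b,b'$. Put $\Delta=p'-p$ and $\delta=b'-b$. If $\delta_t$ lies between $0$ and $\Delta_t$ for every $t$, then $\Delta=\delta$.*

**Proof** Let $v=(\Delta-\delta)/2$. Use $p+v$ as a competitor for $b$, and $p'-v$ as a competitor for $b'$. Both residuals equal the average of $b-p$ and $b'-p'$. By convexity, the sum of the two $U$ terms does not increase.

Each $v_t$ lies between $0$ and $\Delta_t/2$, so the two coordinates move towards each other. Hence

$$h_t(p_t+v_t)+h_t(p'_t-v_t)\le h_t(p_t)+h_t(p'_t),$$

with strict inequality if $v_t\ne0$. Optimality of $p$ and $p'$ forces $v=0$. ■

## 3 Limits of Divergence Minimization

### 3.1 Csiszár and Bregman Divergences

The hard model is a uniform distribution with some symbols missing.

**Theorem 6.** *Let $2\le n\le m$, $s\ge1$ and $|\mathcal T|=n+s$. For $A\subset\mathcal T$ of size $s$, let $p_A$ be uniform on $\mathcal T\setminus A$. Every divergence minimizer satisfies*

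$$R:=\max_A\mathbf E_{p_A}H^2(p_A,\hat p)\ \ge\ \min\left\{\frac{n}{1024\,m},\ \frac{s}{16\sqrt{mn}}\right\}.$$

**Proof** Choose $A$ uniformly, then $t\notin A$ and $t'\in A$ uniformly, and draw $b$ from $p_A$. Exchange the symbols $t$ and $t'$ to obtain $A'$ and $b'$. Then $(A',t',t,b')$ has the same law as $(A,t,t',b)$.

Write $p=\hat p(b)$, $p'=\hat p(b')$ and $y=b_t=b'_{t'}$. The vector $b'-b$ equals $-y$ at $t$, equals $y$ at $t'$, and vanishes elsewhere. By Lemma 5, at least one of $p_t-p'_t$ and $p'_{t'}-p_{t'}$ is at most $y$. Therefore

$$(1/n-y)_+\le(1/n-p_t)_++p'_t+(1/n-p'_{t'})_++p_{t'} .\tag{3}$$

Given $(A,b)$, the symbols $t$ and $t'$ are uniform outside and inside $A$. So $\mathbf E\,p_{t'}\le R/s$ and $\mathbf E\,\ell(1/n,p_t)\le R/n$. Also $(1/n-p_t)_+\le2\sqrt{\ell(1/n,p_t)/n}$. By symmetry, the right side of (3) has mean at most $4\sqrt R/n+2R/s$.

A binomial variable $X$ with parameters $m\ge2$ and $v\in[1/m,1-1/m]$ satisfies $\mathbf E|X-mv|\ge\sqrt{mv(1-v)/2}$ [5]. Taking $v=1/n$, we obtain

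$$\frac1{4\sqrt{mn}}\le\frac{4\sqrt R}{n}+\frac{2R}{s}.$$

One of the terms on the right is at least half of the left side, which proves the claim. ■

With $s=1$ and $n=\lceil m^{1/3}\rceil$, a model with only $n+1$ distributions already forces risk $cm^{-2/3}$.

**Corollary 7.** *The lower bound on $\mathcal R$ in Theorem 4 holds.*

**Proof** Put $k=\log N$ and $\Lambda=\log(em/k)\ge1$. Take $s=\lfloor k/(8\Lambda)\rfloor$, which is positive for large $m$, and $n=\lceil s^{2/3}m^{1/3}\rceil\le m$. Then

$$\log\binom{n+s}{s}\le s\log\frac{2em}{s}\le\frac{k}{8\Lambda}\big(\Lambda+\log(16\Lambda)\big)\le k .$$

Theorem 6 gives $R\ge c(s/m)^{2/3}$. ■

**Example 8 (Smoothing).** *Take $s=n$ and $m=\lambda n$ with $\lambda\ge1$. Every divergence minimizer has risk at least $1/(1024\lambda)$. The uniform distribution on the observed symbols has risk at most $2e^{-\lambda}$.*

The model in this example is a single distribution up to relabeling. Hence maximum entropy smoothing [10] with a log-concave prior cannot come within $o(1)$ of an oracle that knows the distribution up to relabeling, even if the prior is chosen with that knowledge. Estimators of Good-Turing type do have such a guarantee, in KL loss [16].

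### 3.2 MAP Estimation with Given Features

Now let the domain be $\{0,1\}^d$, let $q$ be uniform, and let the features be the $d$ coordinates. Any MAP estimate with a log-concave prior is a product distribution. Its mean vector $\hat\mu$ solves a program of the form (2), in which $b$ is the vector of empirical means and each $h_i$ is the negative binary entropy. The same holds for approximate maximum entropy in any norm.

**Theorem 9.** *Let $m\ge2$, $1\le s\le m$ and $m^2\le d\le e^{m/4}$. Let $p_A$ have independent coordinates, equal to zero on $A$ and uniform elsewhere. Every estimator just described satisfies*

$$R:=\max_{|A|\le s}\mathbf E_{p_A}KL(p_A\|\hat p)\ \ge\ c\,s\sqrt{\frac{\log d}{m}} .$$

**Proof** Pinsker's inequality gives

$$KL(p_A\|\hat p)\ge\sum_{i\in A}\hat\mu_i+2\sum_{i\notin A}(1/2-\hat\mu_i)^2 .$$

Choose $A$ of size $s$ uniformly, and $i\in A$ uniformly. Draw $b$ from $p_{A\setminus\{i\}}$, and let $b'$ be $b$ with coordinate $i$ set to zero. Then $b'$ is distributed as data from $p_A$. The variable $y=\hat\mu_i(b')$ is independent of $b_i$, and

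$$\mathbf E\,y\le R/s,\qquad \mathbf E(1/2-\hat\mu_i(b))^2\le R/d .$$

Lemma 5 gives $\hat\mu_i(b)\le b_i+y$.

Let $u=c_0\sqrt{\log d/m}$. For a small absolute $c_0$, the standard lower bound on binomial tails gives $\Pr(b_i\le1/2-2u)\ge ce^{-Cmu^2}\ge cd^{-1/4}$. If $R\ge su/2$ we are done. Otherwise $y\le u$ with probability at least $1/2$. Then $R\ge cd^{3/4}u^2\ge cmu\ge csu$. ■

The choice $\mathcal B=\ell_\infty$ with $\epsilon=2\sqrt{\log d/m}$ attains this bound, by Hoeffding's inequality. So on this model the tolerance proposed in [1] is optimal among all log-concave priors. However, setting $\hat\mu_i=1/m$ when $b_i=0$, and $\hat\mu_i=1/2$ otherwise, has risk $O(s/m)$.

## 4 Optimal Divergence Minimizers

### 4.1 Sequential rules

Order the symbols as $\mathcal T=\{1,\dots,n\}$.

**Definition 10 (Sequential rule).** *A map $x\mapsto T(x)\in[0,\infty)^n$ on count vectors of total $m$ is sequential if, for every $t<n$:*

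- *$T_t$ depends only on $x_1,\dots,x_t$;*
- *raising $x_t$ by one, with the earlier counts fixed, raises $T_t$ by an amount in $[0,1/m]$.*

*It is normalized if $|T(x)|=1$ for all $x$.*

The dependence on earlier counts is unrestricted. The next proof is a finite form of the construction of a convex potential from a cyclically monotone map [17, Section 24].

**Theorem 11 (Realization).** *Let $T$ be sequential and $\alpha\in(0,1)$. There are a reference distribution $q$ on $\{0,1,\dots,n\}$ and finitely many features $\psi$ such that the solution of (1), with $h(\xi)=1-\xi^\alpha$, $\mathcal B=\ell_\infty$ and $\epsilon=1$, is arbitrarily close to $T$ for all samples. If $T$ is normalized, the solution is a probability vector.*

**Proof** Mix $T$ with a small amount of the normalized rule $(b_t+1/n)/2$. We may thus assume that $T>0$ and that its increments lie in the open interval $(0,1/m)$.

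Put $g(y)=-y^{\alpha-1}$, which is negative and strictly increasing. The gradient of the divergence at $p$ is $(w_tg(p_t))_t$, where $w_t=\alpha q_t^{1-\alpha}$. Up to a common factor, any positive weights $w_t$ arise in this way.

Fix $t<n$ and the earlier counts. Both $g(T_t)$ and the residual $z_t=b_t-T_t$ are strictly increasing in $x_t$. Define $\varphi_t=0$ at $x_t=0$. Let each increment of $\varphi_t$ be the increment of $z_t$ times the average of the two adjacent values of $g(T_t)$. Whenever $b$ and $b'$ first differ at $t$, we then have

$$g(T_t(b))\,\big(z_t(b')-z_t(b)\big)-\big(\varphi_t(b')-\varphi_t(b)\big)<0.\tag{4}$$

Set $w_t=\omega^t$ for $1\le t\le n$, and $a(b)=\sum_{t<n}w_t\varphi_t(b)$. Fix a small $\eta$ with $0<\eta<\frac14\min T_n$. For large $w_0$ define

$$\hat p_0=\eta-\frac{a(b)}{w_0|g(\eta)|},\qquad \hat p_t=T_t\ \ (1\le t<n),\qquad \hat p_n=T_n-\hat p_0 .$$

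Let $z(b)=b-\hat p(b)$ and $\theta(b)=(w_tg(\hat p_t(b)))_t$.

Consider $\langle\theta(b),z(b')-z(b)\rangle$ for $b\ne b'$. As $w_0\to\infty$, the contribution of symbol $0$ tends to $a(b)-a(b')$. So the inner product tends to the sum over $t<n$ of $\omega^t$ times the left side of (4), plus $O(\omega^n)$.

Since both samples have size $m$, they first differ at some $t<n$. The earlier terms vanish, term $t$ is negative of order $\omega^t$, and the later terms are $O(\omega^{t+1})$. There are finitely many pairs $b,b'$. Taking first $\omega$ small and then $w_0$ large therefore gives

$$\langle\theta(b),z(b')-z(b)\rangle\le0\quad\text{for all }b,b'.$$

Moreover $\langle\theta(b),z(b')+z(b)\rangle>0$ for large $w_0$, since the contribution of symbol $0$ tends to $+\infty$. Together these give

$$|\langle\theta(b),z(b')\rangle|\le\beta(b):=\langle\theta(b),z(b)\rangle,\qquad\beta(b)>0 .$$

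Take one feature $\theta(b)/\beta(b)$ for each possible $b$. The last display shows that $\hat p$ is always feasible. Any $p$ that is feasible for the data $b$ satisfies $\langle\theta(b),b-p\rangle\le\beta(b)$, that is, $\langle\theta(b),p-\hat p(b)\rangle\ge0$. Since $\theta(b)$ is a positive multiple of the gradient at $\hat p(b)$, this point is the minimizer. Finally, $|\hat p|=|T|$. ■

### 4.2 Estimating one symbol

In this subsection $\mu$ is a finitely supported random variable. Given $\mu$, the count $X$ is binomial with a fixed number of trials and mean $\mu$. Write $f_\mu$ for this conditional law and $\bar f$ for the marginal law. Put $\bar\mu=\mathbf E\mu$ and $Y=\sqrt{\ell(X,\mu)}$, and let $I=\mathbf E\,KL(f_\mu\|\bar f)$ be the mutual information.

**Lemma 12.** *We have $\mathbf E[Y^2|\mu]\le\min(1,2\mu)$ and $\Pr(Y>y\,|\,\mu)\le2e^{-y^2}$. For $\tau\ge4$,*

$$\mathbf E\big[Y^2\,1_{Y>\tau/2}\,\big|\,\mu\big]\le C\min(1,\mu)\,e^{-\tau^2/8}.\tag{5}$$

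*The affinity $A(\mu,\mu')=\sum_x\sqrt{f_\mu(x)f_{\mu'}(x)}$ is at most $e^{-\ell(\mu,\mu')/2}$.*

**Proof** The first bound follows from $Y^2\le\min\{(X-\mu)^2/\mu,\ X+\mu\}$. The second is Chernoff's bound combined with $x\log(x/\mu)-x+\mu\ge\ell(x,\mu)$. Integrating it proves (5) for $\mu\ge1$.

For $\mu<1$, the event $Y>\tau/2$ implies $\tau^2/4<Y^2\le X$. The left side of (5) is then at most $e^{-\tau^2/4}\,\mathbf E[Xe^X|\mu]\le C\mu e^{-\tau^2/4}$.

Two Bernoulli laws with means $v,v'$ have affinity at most $1-\ell(v,v')/2$. Affinities multiply over the trials, which gives the last claim. ■

If the slope is unrestricted, the loss is paid for entirely by information. The argument is a standard one for posterior distributions, see [24].

**Lemma 13 (Monotone response).** *There is a nondecreasing $F$, with values between $0$ and the number of trials, such that $\mathbf E\,\ell(F(X),\mu)\le I$.*

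**Proof** Let $\sqrt{F(X)}=\mathbf E[\sqrt\mu\,|\,X]$. This is nondecreasing because binomial laws have monotone likelihood ratios. Extend $F$ monotonically to counts of probability zero.

Let $\mu'$ be a draw from the posterior, independent of $\mu$ given $X$. Then $\mathbf E\,\ell(F(X),\mu)=\frac12\mathbf E\,\ell(\mu,\mu')$. With $\pi$ the prior, compare the law of $(\mu,\mu',X)$ with the subprobability measure $\pi(\mu)\pi(\mu')\sqrt{f_\mu f_{\mu'}}/A(\mu,\mu')$, taken as zero where $A=0$. The relative entropy is nonnegative and equals $I+\mathbf E\log A(\mu,\mu')$. Lemma 12 gives $\frac12\mathbf E\,\ell(\mu,\mu')\le I$. ■

The next lemma gives the price of a slope at most one. It also lets us choose the sign of the expected residual, which we need in order to normalize. The response is a soft threshold. Like the limited translation rules of [14], it stays within a fixed distance of the observation.

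**Lemma 14 (Lipschitz response).** *Let $0<r\le r_0$, where $r_0$ is a small absolute constant. Put $L=\log(1/r)$ and $\gamma=\sqrt r/(160L)$, and let $\sigma\in\{-1,1\}$. There is $F\ge0$ with increments in $[0,1]$ such that*

$$\mathbf E\,\ell(F(X),\mu)\le C\Big(r\bar\mu+\frac{I}{L\sqrt r}\Big).\tag{6}$$

*Moreover, the residual $z=X-F(X)$ and its variance $V$ satisfy*

$$\mathbf Ez=-\sigma\gamma V,\qquad\gamma|z-\mathbf Ez|\le1,\qquad\gamma^2V\le\bar\mu.\tag{7}$$

**Proof** Let $a\le2\bar\mu$ be a median of $\mu$. Put $\xi=|\sqrt\mu-\sqrt a|$ and $d=\mathbf E\min(\xi^2,1)$.

*Information bounds.* Let $\mu'$ be an independent copy of $\mu$. Given $\mu$, we have $\ell(\mu,\mu')\ge\xi^2$ with probability at least $1/2$. By Lemma 12,

$$I\ge\mathbf EH^2(f_\mu,\bar f)\ge\tfrac14\mathbf EH^2(f_\mu,f_{\mu'})\ge cd .$$

Hence

$$d\,r^{-1/4}\le CI/(L\sqrt r).\tag{8}$$

If $a>1/r$ or $d>r^{1/4}$, take $F(x)=x$. Its loss is at most $1\le ra+dr^{-1/4}$, and $z=0$. So assume from now on that $a\le1/r$ and $d\le r^{1/4}$.

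Define $\delta=\Pr(\mu<a/4)$ if $a\ge r^{-1/4}$, and $\delta=0$ otherwise. In the first case consider the event $B=\{X<a/2\}$. On $B$, either $\xi>1$ or $Y>\sqrt a/4$, provided $r_0$ is small. So $\Pr(B)\le d+2e^{-a/16}\le2r^{1/4}$.

If $\mu<a/4$, Markov's inequality gives $\Pr(B|\mu)\ge1/2$. Data processing then gives $KL(f_\mu\|\bar f)\ge\frac12\log(1/\Pr(B))-\log2\ge L/16$. In both cases,

$$\delta\le16\,I/L.\tag{9}$$

*The response.* Set

$$u=\delta\sqrt a,\qquad \tau^2=16\log\frac{e}{\min(1,r+u)},\qquad a_\pm=(\sqrt a\pm\tau)_+^2 .$$

For small $r_0$ we have $16\le\tau^2\le32L\le r^{-1/4}/4$. Let $Z$ be $X$ clipped to $[a_-,a_+]$, let $V=\operatorname{Var}Z$, and define

$$a'=\mathbf EZ+\sigma\gamma V,\qquad F(X)=X-Z+a' .$$

We have $a_+-a_-\le4\tau\sqrt a+4\tau^2\le1/\gamma$. Also $\sqrt{a_+}-\sqrt{a_-}\le2\tau$, so

$$V\le(a_+-\mathbf EZ)(\mathbf EZ-a_-)\le20\tau^2\,\mathbf EZ,\qquad \mathbf EZ\le\bar\mu+a_-\le3\bar\mu.\tag{10}$$

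These facts give (7) and $a'\in[a_-,a_+]$. Consequently $F(X)$ lies between $X$ and $a'$, so it is nonnegative. Its increments are in $[0,1]$, and $|F(X)-X|\le a_+-a_-$.

*Means near the median.* Let $E=\mathbf E[Y^21_{Y>\tau/2}]$. By (5) and the choice of $\tau$,

$$E\le C(r\bar\mu+u).$$

Suppose $\xi\le\tau/2$. Then $\mu\in[a_-,a_+]$, and $Z=X$ unless $Y>\tau/2$. It follows that

$$\ell(Z,X)\le Y^21_{Y>\tau/2},\qquad \ell(F(X),\mu)\le\ell(a',\mu)+Y^21_{Y>\tau/2}.$$

Joint convexity gives $\ell(\mathbf E[Z|\mu],\mu)\le\mathbf E[\ell(Z,X)|\mu]$. When $\xi>\tau/2$ we use $\ell(\mathbf E[Z|\mu],a)\le\tau^2$ instead. Convexity once more yields

$$\ell(\mathbf EZ,a)\le C(\tau^2d+E).$$

By (10), $\ell(a',\mathbf EZ)\le400\gamma^2\tau^4\,\mathbf EZ\le Cr\bar\mu$. The triangle inequality now gives

$$\mathbf E\big[\ell(F(X),\mu)\,1_{\xi\le\tau/2}\big]\le C(\tau^2d+r\bar\mu+u).\tag{11}$$

*Means far from the median.* The event $\xi>\tau/2$ has probability at most $d$. On it we use $\ell(F(X),\mu)\le2Y^2+2\ell(F(X),X)$.

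If $a<r^{-1/4}$, then $\ell(F(X),X)\le a_+-a_-\le3r^{-1/4}$. If $a\ge r^{-1/4}$, then $a_+-a_-=4\tau\sqrt a\le2a$, and there are three cases.

- If $X\ge a/16$, then $\ell(F(X),X)\le(4\tau\sqrt a)^2/X\le256\tau^2$.
- If $X<a/16$ and $\mu\ge a/4$, then $Y^2\ge a/16$, so $\ell(F(X),X)\le32Y^2$.
- If $\mu<a/4$, an event of probability $\delta$, then $\ell(F(X),X)\le4\tau\sqrt a$.

Since $\mathbf E[Y^2|\mu]\le1$, we conclude that

$$\mathbf E\big[\ell(F(X),\mu)\,1_{\xi>\tau/2}\big]\le C(dr^{-1/4}+\tau u).\tag{12}$$

Finally, the choice of $\tau$ gives $\tau u\le C(u+u^{2/3})$. Here $u\le\delta/\sqrt r$, and

$$u^{2/3}=(\delta/\sqrt r)^{2/3}(ra)^{1/3}\le\delta/\sqrt r+ra .$$

Adding (11) and (12) and applying (8) and (9) proves (6). ■

### 4.3 Risk bounds

We now apply these lemmas to one symbol after another. The model enters only through mutual information, so it need not be finite.

**Theorem 15.** *Let $m\ge3$ and let $\mathcal P$ be a set of distributions on $\mathcal T$. Suppose that the mutual information between $p$ and the sample is at most $k$ under every finitely supported prior on $\mathcal P$. There are programs of the form in Theorem 11 with the following guarantees.*

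*a) With the probability constraint, and for $(\log m)^3\le k\le m$,*

$$\sup_{p\in\mathcal P}\mathbf E_pH^2(p,\hat p)\le C\Big(\frac{k}{m\log(em/k)}\Big)^{2/3}.$$

*b) Without the probability constraint,*

$$\sup_{p\in\mathcal P}\mathbf E_pH^2(p,\hat p/|\hat p|)\le C\,\frac{k+\log m}{m}.$$

**Proof** Fix a finitely supported prior. Put $m_t=m-\sum_{j<t}x_j$, $P_t=\sum_{j\ge t}p_j$ and $v_t=p_t/P_t$, with $0/0=0$. Given $p$ and the earlier counts, $x_t$ is binomial with $m_t$ trials and mean $\mu_t=m_tv_t$.

Conditionally on the earlier counts we are thus in the setting of Section 4.2. Write $I_t$ and $\bar\mu_t$ for the resulting quantities. By the chain rule,

$$\mathbf E\sum_tI_t\le k,\qquad\mathbf E\sum_t\bar\mu_t=m .$$

Given $p$, the count $m_t$ is binomial with mean $mP_t$. Since $\ell(\mu_t,mp_t)=v_t\,\ell(m_t,mP_t)$, Lemma 12 gives

$$\mathbf E\sum_t\ell(\mu_t,mp_t)\le\mathbf E\sum_tp_t\min(1/P_t,2m)\le\int_0^1\min(1/y,2m)\,dy=1+\log 2m.\tag{13}$$

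*Part a).* Let $r=r_0\big(k/(m\log(em/k))\big)^{2/3}$, so that $L\asymp\log(em/k)$. Define the accumulated residual $S_t=\sum_{j\le t}(x_j-F_j)$, with $S_0=0$. At step $t$, choose $F_t=F_t(x_t)$ by Lemma 14, with $\sigma$ the sign of $S_{t-1}$ (either sign if $S_{t-1}=0$). On pasts of probability zero take $F_t=x_t$.

We claim that $S_n$ is small. Since $e^y\le1+y+y^2$ for $|y|\le1$, (7) gives, conditionally on the past,

$$\mathbf Ee^{\sigma\gamma z}\le1,\qquad\mathbf Ee^{-\sigma\gamma z}\le e^{2\gamma^2V}\le1+8\gamma^2V\le1+8\bar\mu_t .$$

So the conditional mean of $\cosh(\gamma S_t)$ exceeds $\cosh(\gamma S_{t-1})$ by at most $4\bar\mu_t$. Summing over $t$ and applying Jensen's inequality,

$$\mathbf E|S_n|\le\gamma^{-1}\log(2+8m).$$

Define $mT_t=\min\{F_t,\ m-\sum_{j<t}mT_j\}$ for $t<n$, and give the remaining mass to $T_n$. This rule is sequential and normalized. The differences $mT_t-F_t$ all have the same sign, so $\sum_t\ell(mT_t,F_t)\le|S_n|$. Combining this with (6) and (13), we get

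$$m\,\mathbf EH^2(p,T)\le C\Big(\log m+rm+\frac{k}{L\sqrt r}+\frac{L\log m}{\sqrt r}\Big)\le Crm .$$

The last step uses $L^2\log m\le Ck$ and the definition of $r$.

The normalized sequential rules form a compact convex set in a finite dimensional space. The risk is continuous and convex in the rule, and affine in the prior. By the minimax theorem [18], a single such rule has risk at most $Cr$ at every $p\in\mathcal P$. Theorem 11 completes the proof of a).

*Part b).* Choose $F_t$ by Lemma 13 and put $T_t=F_t/m$, with $T_t=0$ on pasts of probability zero. By (13),

$$m\,\mathbf EH^2(p,T)\le2(k+1+\log2m).$$

Apply the minimax theorem to the rules with values in $[0,1]^n$ in which $T_t$ depends only on $x_1,\dots,x_t$ and is nondecreasing in $x_t$. This gives one rule $T$ that satisfies the same bound on all of $\mathcal P$.

The rescaled rule $T/m$ has increments at most $1/m$, so it is sequential. Theorem 11 provides a minimizer $\hat p$ such that $m\hat p$ is arbitrarily close to $T$. Finally, for any nonzero $y\ge0$,

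$$H(p,y/|y|)\le H(p,y)+\big|\sqrt{|y|}-1\big|\le2H(p,y).\tag{14}$$

Apply this with $y=m\hat p$. ■

Taking $k=\log N$ completes the proof of Theorem 4. Part b) also explains the role of normalization. Shrinking an estimate reduces its slope, and dividing by the mass afterwards undoes the shrinkage at no cost.

## 5 An Explicit Algorithm for the KL Divergence

The programs of Theorem 11 have one constraint for each possible sample, so they establish existence only. We now give a program with $N$ variables that attains both rates up to an additional logarithmic term. It is related to $Q$-aggregation [12], and in particular to its version for geometric mixtures [8].

Let $p_1,\dots,p_N$ be densities on any measure space, with $N,m\ge2$. Put

$$W=\int\max_jp_j,\qquad q=\frac{\max_jp_j}{W},\qquad\tilde p_j=\Big(1-\frac1m\Big)p_j+\frac qm,\qquad M=2+\log(mW).$$

Note that $W\le N$, and that $W\le|\mathcal T|$ on a finite domain. For $\lambda$ in the simplex let $p_\lambda=\prod_j\tilde p_j^{\lambda_j}$. Its mass is at most one.

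**Algorithm 1** Unnormalized maximum entropy

1. **input:** empirical distribution $b$ and a factor $\kappa\in[1/2,1)$.
2. Find $\hat\lambda$ maximizing $\Phi(\lambda)=\langle b,\log p_\lambda\rangle-\kappa\int p_\lambda$ over the simplex.
3. Return $\hat p=\kappa p_{\hat\lambda}$.

Up to an additive constant, Step 2 is the Fenchel dual of minimizing

$$\int\big(p\log(p/q)-p\big)+\max_j\big\langle b-p,\ \log(\kappa\tilde p_j/q)\big\rangle$$

over $p\ge0$. So $\hat p$ is a divergence minimizer.

**Theorem 16.** *If the sample is drawn from any $p_j$, then*

$$\mathbf EH^2(p_j,\hat p/|\hat p|)\le\frac{CM\log N}{(1-\kappa)m},\qquad\mathbf EH^2(p_j,\hat p)\le C(1-\kappa)^2+\frac{CM\log N}{(1-\kappa)m}.$$

**Proof** Let $u_l=\log(\tilde p_l/\tilde p_j)$ and $K_l=KL(\tilde p_j\|\tilde p_l)$. We have $|u_l|\le M-2$. For $u\ge2-M$ the inequality $u^2\le M(e^u-1-u)$ holds, so $\int\tilde p_ju_l^2\le MK_l$. With $\nu=(1-\kappa)/M$,

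$$\int\tilde p_je^{\nu u_l}\le1-\nu K_l+\nu^2MK_l\le e^{-\nu\kappa K_l}.$$

The sample density under $p_j$ is at most $(1-1/m)^{-m}\le4$ times that under $\tilde p_j$. Hence $\mathbf E\exp\big(\nu m(\langle b,u_l\rangle+\kappa K_l)\big)\le4$, and

$$\mathbf E\max_l\big(\langle b,u_l\rangle+\kappa K_l\big)\le\frac{\log 4N}{\nu m}.$$

Let $u=\sum_l\hat\lambda_lu_l$. Comparing $\hat\lambda$ with the $j$th vertex gives $\kappa\int\tilde p_j(e^u-1)\le\langle b,u\rangle$. Therefore

$$\kappa H^2(\tilde p_j,p_{\hat\lambda})\le\kappa\int\tilde p_j(e^u-1-u)\le\sum_l\hat\lambda_l\big(\langle b,u_l\rangle+\kappa K_l\big).$$

The first claim follows from $H^2(p_j,\tilde p_j)\le2/m$ and (14). For the second, use in addition $H(p_{\hat\lambda},\hat p)\le1-\kappa$. ■

The choice $\kappa=1/2$ gives risk $CM\log N/m$ after normalization. When $M\log N\le m/8$, the choice $1-\kappa=(M\log N/m)^{1/3}$ gives $C(M\log N/m)^{2/3}$ without it.

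An optimization error $\Delta$ in Step 2 adds only $C\Delta$ to these bounds. Along segments of the simplex the second derivative of $\Phi$ is at most $M^2$ in absolute value. Zhang's greedy method [23], the solver proposed in [1], therefore reaches error $\Delta$ in $O(M^2/\Delta)$ steps.

## 6 Conclusion

We determined the worst-case risk of approximate divergence minimization up to constants. The framework can do better than its classical guarantee, yet it remains polynomially short of the minimax rate. Normalizing after the optimization closes the gap.

Our lower bounds cover every log-concave MAP estimator. The matching upper bound uses either a Tsallis divergence or, with the extra factor $M$, the KL divergence without the probability constraint. We have not shown that the KL divergence with that constraint attains the exponent $2/3$ on every model. Bregman divergences that are not sums over symbols are also not covered.

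## References

1. Y. Altun and A. Smola. Unifying divergence minimization and statistical inference via convex duality. In *COLT*, 2006.
2. Y. Baraud, L. Birgé, and M. Sart. A new method for estimation and model selection: ρ-estimation. *Invent. Math.*, 207, 2017.
3. A. Barron and C.-H. Sheu. Approximation of density functions by sequences of exponential families. *Ann. Statist.*, 19, 1991.
4. P. Bellec. The noise barrier and the large signal bias of the Lasso and other convex estimators. arXiv:1804.01230, 2018.
5. D. Berend and A. Kontorovich. A sharp estimate of the binomial mean absolute deviation with applications. *Statist. Probab. Lett.*, 83, 2013.
6. K. Bertin, E. Le Pennec, and V. Rivoirard. Adaptive Dantzig density estimation. *Ann. Inst. H. Poincaré Probab. Statist.*, 47, 2011.
7. L. Birgé. Approximation dans les espaces métriques et théorie de l'estimation. *Z. Wahrsch. Verw. Gebiete*, 65, 1983.
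8. C. Butucea, J.-F. Delmas, A. Dutfoy, and R. Fischer. Optimal exponential bounds for aggregation of estimators for the Kullback-Leibler loss. *Electron. J. Stat.*, 11, 2017.
9. M. Celentano and A. Montanari. Fundamental barriers to high-dimensional regression with convex penalties. *Ann. Statist.*, 50, 2022.
10. S. Chen and R. Rosenfeld. A Gaussian prior for smoothing maximum entropy models. Technical Report CMU-CS-99-108, 1999.
11. S. Compton, G. Lugosi, J. Mourtada, J. Qian, and N. Zhivotovskiy. Ratio covers of convex sets and optimal mixture density estimation. arXiv:2602.16142, 2026.
12. D. Dai, P. Rigollet, and T. Zhang. Deviation optimal learning using greedy Q-aggregation. *Ann. Statist.*, 40, 2012.
13. M. Dudík, S. Phillips, and R. Schapire. Maximum entropy density estimation with generalized regularization and an application to species distribution modeling. *JMLR*, 8, 2007.
14. B. Efron and C. Morris. Limiting the risk of Bayes and empirical Bayes estimators, Part I. *JASA*, 66, 1971.
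15. G. Lebanon and J. Lafferty. Boosting and maximum likelihood for exponential models. In *NIPS*, 2001.
16. A. Orlitsky and A. T. Suresh. Competitive distribution estimation: why is Good-Turing good. In *NIPS*, 2015.
17. R. T. Rockafellar. *Convex Analysis*. Princeton University Press, 1970.
18. M. Sion. On general minimax theorems. *Pacific J. Math.*, 8, 1958.
19. B. Sriperumbudur, K. Fukumizu, A. Gretton, A. Hyvärinen, and R. Kumar. Density estimation in infinite dimensional exponential families. *JMLR*, 18, 2017.
20. B. Tan, A. Yang, and C. Rush. Spectral dependence of convex regularization: fundamental limits under right-rotationally invariant designs. arXiv:2608.07432, 2026.
21. A. Tsybakov. *Introduction to Nonparametric Estimation*. Springer, 2009.
22. Y. Yang and A. Barron. Information-theoretic determination of minimax rates of convergence. *Ann. Statist.*, 27, 1999.
23. T. Zhang. Sequential greedy approximation for certain convex optimization problems. *IEEE Trans. Inform. Theory*, 49, 2003.
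24. T. Zhang. From ε-entropy to KL-entropy: analysis of minimum information complexity density estimation. *Ann. Statist.*, 34, 2006.
25. Y. Zhang, M. Wainwright, and M. Jordan. Optimal prediction for sparse linear models? Lower bounds for coordinate-separable M-estimators. *Electron. J. Stat.*, 11, 2017.
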